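\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{test*}{Test}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{On quadratic tests, moment restrictions and optimal distances for distance multivariance}
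\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations are needed to test finitely many moment restrictions, and we use the same method to choose the distances in distance multivariance. The common tool is an inner product, learned from part of the sample, which keeps the variance of a quadratic statistic small. The hypothesis that a random vector in a compact subset of $\R^d$ has mean zero can then be tested, against all laws at a fixed total variation distance, with $O(\min\{s\,d^{2/3},d\})$ observations. Here $s$ is the asymmetry of the convex hull of the set. We prove that this order is optimal whenever it is polynomially smaller than $d$. In particular, in every $d$-dimensional normed space the mean of a bounded vector can be tested with $O(d^{2/3})$ observations, although estimation may require order $d$. For independence we allow arbitrary marginals and arbitrary $d_i$-dimensional spaces of bounded test functions. With learned distances, total multivariance needs no more observations, in order, than the best test for a $d_1\times\dots\times d_n$ contingency table. No fixed choice of distances achieves this.
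\end{abstract}

\tableofcontents

\section{Introduction}

Distance multivariance \cite{BKS} extends distance covariance \cite{SRB} to $n$ random vectors. It is the Hilbert norm of an expectation, and the norm is specified by a distance $\psi_i$ for each component. Berschneider and B\"ottcher \cite{BB} studied the calibration of the resulting tests. The limit of the statistic under independence is a Gaussian quadratic form, and they express its moments through the traces $\mu_i^{(k)}$ of the powers of the marginal covariance operators.

Calibration does not tell us which distances to take. Nor does it tell us how much power a Hilbert norm loses when the relevant departure from the hypothesis is measured in a stronger way, for instance in total variation. We show that in the worst case only a constant factor is lost, provided that the distances are learned from the marginals so that $\mu_i^{(2)}$ becomes small.

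Minimax results for quadratic tests of independence usually assume a bounded density and measure separation in $L^2$, see \cite{ALMM,BKSam}. Sharp results in total variation, without such assumptions, are available for finite sample spaces. Equality of two laws on $d$ points can be tested with about $d^{2/3}$ observations \cite{BFRSW,CDVV}, and Diakonikolas and Kane \cite{DK} found the optimal sample size for contingency tables. These tests count coincidences and treat heavy cells separately, which has no direct meaning for general test functions. For a general class the upper bound known to us estimates all expectations uniformly; see \cite{BDF}, where for identity testing it is complemented by a lower bound with a quadratic gap. For a $d$-dimensional class that approach guarantees a sample size of order $d$. We show that the smaller sample sizes of the discrete problems hold in general.

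Two of the results do not involve distance multivariance:
\begin{itemize}
\item \emph{Moment restrictions.} Let $\Y\subset\R^d$ be compact with convex hull $K$, and let $-K\subset sK$. The hypothesis $\E Y=0$ for a random vector in $\Y$ can be tested against all laws at total variation distance at least $\eps$ from it with
\begin{equation}\label{eq:main}
O\Bigl(\min\Bigl\{s\Bigl(\frac{d^{2/3}}{\eps^{4/3}}+\frac{d^{1/2}}{\eps^{2}}\Bigr),\ \frac{d}{\eps^2}\Bigr\}\Bigr)
\end{equation}
observations (Theorem \ref{thm:upper}). Conversely, for every $\eta>0$ and a small fixed $\eps$, order $\min\{s\,d^{2/3},d^{1-\eta}\}$ is necessary for some such set (Theorem \ref{thm:lower}). So the polynomial advantage of testing over estimation ends at $s=d^{1/3}$.
\item \emph{Normed spaces.} For a random vector in the unit ball of any $d$-dimensional normed space, $\E Y=0$ can be tested against $\|\E Y\|\ge\eps$ with $O(d^{2/3}\eps^{-4/3}+d^{1/2}\eps^{-2})$ observations (Corollary \ref{cor:norm}). Up to an absolute constant, the two-sample problem on $d$ points is therefore the hardest of all these problems.
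\end{itemize}

To state the result on independence, let $V_i$ be a $d_i$-dimensional space of bounded functions of the $i$-th component of $\X=(X_1,\dots,X_n)$. Let $d_1\ge\dots\ge d_n\ge2$, $D:=d_1\cdots d_n$ and $V:=V_1\otimes\dots\otimes V_n$. If $\widetilde\X$ has independent components and the same marginals as $\X$, then
\begin{equation}\label{eq:Delta}
\Delta_V(\X):=\sup\bigl\{|\E f(\X)-\E f(\widetilde\X)|:\ f\in V,\ \|f\|_\infty\le1\bigr\}
\end{equation}
is the total variation norm of the dependence, restricted to $V$. It dominates every dependence measure obtained by taking the supremum over a smaller class of functions. Set
\begin{equation}\label{eq:Nc}
\Nc(\eps):=\frac{D^{1/2}}{\eps^{2}}+\frac{(d_1D)^{1/3}}{\eps^{4/3}}.
\end{equation}

\begin{theorem*}[Theorems \ref{thm:learned} and \ref{thm:many}, Proposition \ref{prop:fixed}]
For all spaces $V_1,\dots,V_n$ there is a test of independence, based on total multivariance with learned distances, which keeps its level for all marginals and detects $\Delta_V(\X)\ge\eps$ with $O(\Nc(\eps))$ observations. The constant depends only on the error probability. In contrast, for contingency tables and $\eps\to0$, sample total multivariance with any fixed distances needs order $D\eps^{-2}$ observations ($n$ fixed).
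\end{theorem*}

By \cite{DK}, no test improves on $\Nc(\eps)$ for contingency tables.

Several ingredients have predecessors. Normalizing a kernel statistic by a regularized covariance operator goes back to \cite{FGSS,HBM}, and its power for two samples is studied in \cite{HSL}. In our setting this normalization takes the place of the splitting of heavy cells in \cite{DK}. The new points are the choice of the regularizing inner product, which links the statistic to total variation, and a bound for the second trace that has no logarithmic factor (Theorem \ref{thm:inner}). The role of the asymmetry, in the upper and in the lower bound, also appears to be new. Other borrowed ideas are credited where they are used.

\section{Quadratic tests}\label{sec:quadratic}

We write $|\cdot|$ for Euclidean norms and $C$ for absolute constants. A test \emph{separates} two sets of laws \emph{with error $\lambda\in(0,1)$} if it rejects with probability at most $\lambda$ under each law of the first set, and with probability at least $1-\lambda$ under each law of the second. Observations are independent and identically distributed.

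Let $Z_1,\dots,Z_N$, $N\ge2$, be observations in a Euclidean space with $|Z_j|^2\le b$. Put
\[
\theta:=\E Z_1,\qquad \sigma^2:=\E\langle Z_1,Z_2\rangle^2,\qquad
U_k:=\frac1{N(N-1)}\sum_{j\ne l}\langle Z_j,Z_l\rangle^k\quad(k=1,2).
\]
Then $U_1$ and $U_2$ are the usual unbiased estimators of $|\theta|^2$ and $\sigma^2$. The \textbf{quadratic test with threshold $\tau$} rejects if
\[
NU_1\ge2\tau\qquad\text{or}\qquad U_2\ge\tau^2 .
\]

\begin{lemma}[Level and power]\label{lem:test}
\leavevmode
\begin{enumerate}
\item If $\theta=0$, the test rejects with probability at most $2\sigma^2/\tau^2$.
\item If $\tau\ge 4b/(\lambda N)$ and $|\theta|^2\ge16\tau/(\lambda N)$, it rejects with probability at least $1-\lambda$.
\end{enumerate}
\end{lemma}

\begin{remark}
Part 2 makes no assumption on $\sigma$. This matters because we will be able to bound $\sigma$ only under the hypothesis. O'Donnell and Zhao \cite{OZ} use a preliminary check of the pairwise distances for a similar purpose.
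\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:test}]
The matrix $\Sigma:=\E Z_1Z_1^T$ has Hilbert--Schmidt norm $\sigma$. Hence $\langle\theta,\Sigma\theta\rangle\le\sigma|\theta|^2$, and $\langle Z_1,\Sigma Z_1\rangle$ has values in $[0,b\sigma]$ and mean $\sigma^2$. By Hoeffding's formula, a U-statistic with symmetric kernel $h$ has variance at most
$4N^{-1}\E[\E(h(Z_1,Z_2)\mid Z_1)^2]+4N^{-2}\E h(Z_1,Z_2)^2$. Thus
\[
\V(U_1)\le\frac{4\sigma|\theta|^2}{N}+\frac{4\sigma^2}{N^2},\qquad
\V(U_2)\le\frac{4b\sigma^3}{N}+\frac{4b^2\sigma^2}{N^2}.
\]
Part 1 follows from Chebyshev's inequality for $U_1$ and Markov's inequality for $U_2$.

For part 2 take $U:=U_2$ and $x:=b/(N\sigma)$ if $\sigma\ge2\tau$. Otherwise take $U:=U_1$ and $x:=\sigma/(N|\theta|^2)$. In both cases $x\le\lambda/8$ and $\V(U)\le4(x+x^2)(\E U)^2$, and the test rejects as soon as $U\ge\frac14\E U$. So it accepts with probability at most $\frac{64}9(x+x^2)\le\lambda$.
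\end{proof}

The next result provides the inner product.

\begin{theorem}[Second trace in a learned inner product]\label{thm:inner}
Let $Y,Y_1,\dots,Y_{N+2}$ be independent and identically distributed in $\R^d$ with $\E|Y|^4<\infty$, and set
\begin{equation}\label{eq:A}
A:=I+\sum_{j=1}^N\frac{Y_jY_j^T}{N+|Y_j|^2}.
\end{equation}
Then
\begin{equation}\label{eq:inner}
\E\bigl(Y_{N+1}^TA^{-1}Y_{N+2}\bigr)^2\le16\Bigl(\E|Y|^2+\frac{\E|Y|^4}{N}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
With $I$ in place of $A$, the left hand side of \eqref{eq:inner} can be as large as $(\E|Y|^2)^2$. We will use the theorem with $N$ far below $d$, where the covariance cannot be estimated. The proof is a leave-two-out version of an exchangeability argument known from ridge regression, cf.\ \cite{MR}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
Let $a_j:=N+|Y_j|^2$ and $v_j:=Y_j/\sqrt{a_j}$, so that $|v_j|\le1$. Define
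\[
A_+:=I+\sum_{j=1}^{N+2}v_jv_j^T,\qquad H:=\bigl(v_j^TA_+^{-1}v_l\bigr)_{j,l\le N+2}.
\]
The matrix $H$ is symmetric with eigenvalues in $[0,1]$. Therefore $\sum_lH_{jl}^2\le H_{jj}\le|v_j|^2$. Using $2a_ja_l\le a_j^2+a_l^2$ we get
\[
\sum_{j\ne l}a_ja_lH_{jl}^2\le\sum_ja_j^2\sum_lH_{jl}^2\le\sum_ja_j|Y_j|^2 .
\]
The $(N+2)(N+1)$ summands on the left have the same expectation, so
\begin{equation}\label{eq:exch}
\E\bigl(a_{N+1}a_{N+2}H_{N+1,N+2}^2\bigr)\le\frac{N\E|Y|^2+\E|Y|^4}{N+1}.
\end{equation}
Let $W$ be the matrix with columns $v_{N+1},v_{N+2}$, and let $g:=W^TA^{-1}W$. Since $A_+=A+WW^T$, we have $W^TA_+^{-1}W=I-(I+g)^{-1}$. The off-diagonal entry of this identity is
\[
H_{N+1,N+2}=\frac{g_{12}}{\det(I+g)},\qquad\text{where }\ 1\le\det(I+g)\le(1+g_{11})(1+g_{22})\le4.
\]
The left hand side of \eqref{eq:inner} equals $\E(a_{N+1}a_{N+2}g_{12}^2)$. Now \eqref{eq:exch} gives the claim.
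\end{proof}

The identity matrix in \eqref{eq:A} depends on the coordinates. We fix them by the classical argument of Kiefer and Wolfowitz \cite{KW}, applied to a convex set of designs.

\begin{lemma}[Optimal design]\label{lem:design}
Let $\mathcal Q$ be a convex, weakly compact set of laws on a compact subset of $\R^d$. Assume that $\Sigma_Q:=\int yy^T\,Q(dy)$ is invertible for some $Q\in\mathcal Q$. Then, after a linear change of coordinates, there is $\pi\in\mathcal Q$ with
\[
\Sigma_\pi=I\qquad\text{and}\qquad\int|y|^2\,Q(dy)\le d\quad\text{for all }Q\in\mathcal Q.
\]
\end{lemma}

\begin{proof}
Let $\pi$ maximize $\det\Sigma_Q$, and choose coordinates with $\Sigma_\pi=I$. The derivative of $\log\det(I+t(\Sigma_Q-I))$ at $t=0$ equals $\tr\Sigma_Q-d$, and it cannot be positive.
\end{proof}

\section{Moment restrictions}\label{sec:moment}

Let $\Y\subset\R^d$ be compact, and assume that $0$ is an interior point of its convex hull $K$. The (Minkowski) \textbf{asymmetry} of $\Y$ about $0$ is the least $s\ge1$ with $-K\subset sK$. Let $\Pc_0$ be the set of laws on $\Y$ with mean zero. Let $\Pc_\eps$ be the set of laws $P$ on $\Y$ with
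\[
\TV(P,Q):=\sup_B|P(B)-Q(B)|\ge\eps\qquad\text{for all }Q\in\Pc_0 .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
For $\eps\in(0,1]$ there is a test which separates $\Pc_0$ from $\Pc_\eps$ with error $\lambda$ and uses at most
\[
C\lambda^{-3}\min\bigl\{s\,(d^{2/3}\eps^{-4/3}+d^{1/2}\eps^{-2}),\ d\,\eps^{-2}\bigr\}
\]
observations.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eta\in(0,1)$ there are $\eps,c>0$ with the following property. For all $d\ge2$ and $s\ge1$ there is a finite set $\Y\subset\R^d$ of asymmetry at most $s$ such that every test separating $\Pc_0$ from $\Pc_\eps$ with error $\frac13$ uses at least
\[
c\,\min\{s\,d^{2/3},\ d^{1-\eta}\}
\]
observations.
\end{theorem}

The proof of Theorem \ref{thm:lower} is in the Appendix.

\begin{remark}\label{rem:moment}
\begin{enumerate}
\item\label{rem:sym} For $s=1$, Theorem \ref{thm:upper} is sharp in both $d$ and $\eps$. By \cite{CDVV}, for $d\ge2$ and $\eps$ below an absolute constant, order $d^{2/3}\eps^{-4/3}+d^{1/2}\eps^{-2}$ observations of two laws $p,q$ on $d$ points are needed to separate $p=q$ from $\|p-q\|_1\ge4\eps$ with error $\frac13$. Take $\Y=\{\pm e_1,\dots,\pm e_d\}$, $P(e_i)=p_i/2$ and $P(-e_i)=q_i/2$. Then $P\in\Pc_0$ in the first case and $P\in\Pc_\eps$ in the second.
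\item Restrictions $\E\varphi(X)=0$, with $\varphi$ a continuous map from a compact metric space to $\R^d$, are treated by the same proof. Here $\Y$ is the range of $\varphi$. The size of the sample space plays no role.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Coordinates.} For $y\in\Y$ the point $-y/s$ lies in $K$, so it is the mean of a law $Q$ on $\Y$. Thus $(\delta_y+sQ)/(1+s)\in\Pc_0$. Averaging these laws over a basis of $\R^d$ contained in $\Y$ shows that Lemma \ref{lem:design} applies to $\mathcal Q=\Pc_0$. In its coordinates we have $\pi\in\Pc_0$ with $\Sigma_\pi=I$, and
\[
|y|^2\le(1+s)d\le2sd\quad\text{on }\Y,\qquad\qquad \E|Y|^2\le d,\quad\E|Y|^4\le2sd^2\quad\text{under }\Pc_0 .
\]

\emph{The test.} Let $N\ge2s$. Form $A$ from $N$ observations by \eqref{eq:A}. Transform $N$ further observations by $A^{-1/2}$, and apply the quadratic test to them with
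\[
\tau:=16\lambda^{-1}(d+sd^2/N)^{1/2}.
\]
We use Lemma \ref{lem:test} conditionally on $A$, with $b=2sd$. Under $\Pc_0$ we have $\theta=0$, and Theorem \ref{thm:inner} gives $\E\sigma^2\le32(d+sd^2/N)$. So the level is at most $\lambda$.

\emph{Power.} Let $P\in\Pc_\eps$ have mean $m\neq 0$, and let $\gamma>0$ be minimal with $-m\in\gamma K$. If $Q$ has mean $-m/\gamma$, then $(P+\gamma Q)/(1+\gamma)\in\Pc_0$. Hence $\gamma\ge\eps$. A supporting hyperplane of $K$ at $-m/\gamma$ yields a linear function $f(y)=\langle w,y\rangle$ with
\[
f\ge-1\ \text{ on }K,\qquad f(m)=\gamma .
\]
Since $-K\subset sK$, also $f\le s$ on $K$. Thus $(s-f)(f+1)\ge0$, that is, $f^2\le s+(s-1)f$. Integrating with respect to $\pi$ and $P$ gives $|w|^2\le s$ and $\E f(Y)^2\le s(1+\gamma)$. Consequently $\E(w^TAw)\le s(2+\gamma)$. By the inequalities of Cauchy--Schwarz and Markov, with probability at least $1-\lambda/2$,
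\[
|\theta|^2=m^TA^{-1}m\ge\frac{\gamma^2}{w^TAw}\ge\frac{\lambda\gamma^2}{2s(2+\gamma)}\ge\frac{\lambda\eps^2}{6s}.
\]
Now apply part 2 of Lemma \ref{lem:test} with $\lambda/2$. Its first condition holds since $N\ge s$. Its second condition holds if
\[
\frac{\lambda\eps^2}{6s}\ge\frac{512}{\lambda^2}\Bigl(\frac{d^{1/2}}{N}+\frac{s^{1/2}d}{N^{3/2}}\Bigr),
\]
and for this $N\ge C\lambda^{-3}s(d^{2/3}\eps^{-4/3}+d^{1/2}\eps^{-2})$ is enough.

\emph{The bound $d\eps^{-2}$.} Let $p$ range over the affine functions which are non-negative on $\Y$, and put
\[
T(P):=\sup_p\Bigl(\int\min\{p,1\}\,dP-p(0)\Bigr).
\]
Then $T\le0$ on $\Pc_0$. For $P\in\Pc_\eps$, the minimax theorem and the weak compactness of $\Pc_0$ give a continuous $g:\Y\to[0,1]$ with
\[
\int g\,dP-\max_{Q\in\Pc_0}\int g\,dQ\ge\tfrac23\eps .
\]
The function $m\mapsto\max\{\int g\,dQ: Q\text{ has mean }m\}$ is concave on $K$ and majorizes $g$. It has an affine majorant $p$ which agrees with it at the interior point $0$. Since $g\le\min\{p,1\}$, we obtain $T(P)\ge\frac23\eps$.

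Let $\widehat P$ be the empirical law of $N$ observations. As $\min\{p,1\}=\int_0^1\mathbf 1\{p>t\}\,dt$, the difference $|T(\widehat P)-T(P)|$ is at most the supremum of $|\widehat P-P|$ over half-spaces. Its expectation is at most $C\sqrt{d/N}$ \cite[Theorems 2.6.4 and 2.14.1]{VW}. So rejecting for $T(\widehat P)\ge\eps/3$ has error $\lambda$ once $N\ge C\lambda^{-2}d\eps^{-2}$.
\end{proof}

\begin{corollary}[Testing the mean in any norm]\label{cor:norm}
Let $Y$ take values in the unit ball of a $d$-dimensional real normed space. Then $\E Y=0$ can be separated from $\|\E Y\|\ge\eps$ with error $\lambda$ by $C\lambda^{-3}(d^{2/3}\eps^{-4/3}+d^{1/2}\eps^{-2})$ observations.
\end{corollary}

\begin{proof}
The unit ball has asymmetry $1$, and a law on it with $\|\E Y\|\ge\eps$ belongs to $\Pc_{\eps/2}$.
\end{proof}

\section{Distance multivariance}\label{sec:multi}

Let $X_i$ take values in a measurable space $E_i$ and have law $P_i$, $1\le i\le n$, $n\ge2$. By a \textbf{distance} we mean a function $\psi_i(x,y)=\frac12|\Phi_i(x)-\Phi_i(y)|^2$ with $\Phi_i$ a map into a Hilbert space. The distances in \cite{BB,BKS} have this form. They are also translation invariant, which we do not require, cf.\ \cite{Lyons}. \textbf{Multivariance} and \textbf{total multivariance} are given by
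\[
M_S:=\Bigl|\E\bigotimes_{i\in S}\bigl(\Phi_i(X_i)-\E\Phi_i(X_i)\bigr)\Bigr|,\qquad
\overline M^2:=\sum_{S\subset\{1,\dots,n\},\ |S|\ge2}M_S^2 .
\]
If $\Gamma_i$ is the covariance operator of $\Phi_i(X_i)$, then $\mu_i^{(k)}=\tr\Gamma_i^k$ in the notation of \cite{BB}. The spaces $V_i$ consist of bounded measurable functions on $E_i$, and $d_i,D,\Delta_V,\Nc$ are as in \eqref{eq:Delta} and \eqref{eq:Nc}.

\subsection{Learned distances}

A basis of $V_i$ defines a bounded map $\varphi_i:E_i\to\R^{d_i}$ whose range spans $\R^{d_i}$. Each $f\in V$ is a multilinear function of $\varphi_1(x_1),\dots,\varphi_n(x_n)$, and its supremum does not change if the ranges are replaced by their closures. So we may identify $E_i$ with the compact closure of the range. Apply Lemma \ref{lem:design} to the set of all laws on $E_i$. It gives a basis and a probability measure $\pi_i$ with
\begin{equation}\label{eq:KW}
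\int\varphi_i\varphi_i^T\,d\pi_i=I,\qquad|\varphi_i(x)|^2\le d_i\quad\text{for all }x\in E_i .
\end{equation}

\begin{test*}[Total multivariance with learned distances]
From $N$ observations of $\varphi_i(X_i)$ form the matrix $A_i$ as in \eqref{eq:A}, and put $\Phi_i:=A_i^{-1/2}\varphi_i$. Take $N$ further groups of $n+1$ observations. For a group $\X^{(0)},\dots,\X^{(n)}$ define
\[
\xi_i:=\Phi_i(X_i^{(0)})-\Phi_i(X_i^{(i)}),\qquad Z:=\Bigl(\bigotimes_{i\in S}\xi_i\Bigr)_{|S|\ge2}.
\]
Apply the quadratic test to these $N$ copies of $Z$, with $\tau:=4\cdot12^n\lambda^{-1}\bigl(D(1+d_1/N)\bigr)^{1/2}$.
\end{test*}

\begin{theorem}[Level and power with learned distances]\label{thm:learned}
Let $\eps\in(0,2]$ and $N\ge128\cdot36^n\lambda^{-2}\Nc(\eps)$. Then this test separates independence of $X_1,\dots,X_n$ from $\Delta_V(\X)\ge\eps$ with error $\lambda$, whatever the marginals are.
\end{theorem}

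\begin{remark}\label{rem:learned}
\begin{enumerate}
\item No tensor has to be formed. For two groups and $t_i:=\langle\xi_i,\xi_i'\rangle$ we have
\[
\langle Z,Z'\rangle=\sum_{|S|\ge2}\prod_{i\in S}t_i=\prod_{i=1}^n(1+t_i)-1-\sum_{i=1}^nt_i ,
\]
as for the usual sample total multivariance \cite{BKS}.
\item\label{rem:tables} Let $E_i=\{1,\dots,d_i\}$, and let $V_i$ contain all functions on $E_i$. Then $\Delta_V$ is the $\ell^1$ distance between the joint law and the product of its marginals. For $\eps$ below an absolute constant, every test which separates independence from $\Delta_V\ge\eps$ with error $\frac13$ needs order $\Nc(\eps)$ observations \cite{DK}. So \eqref{eq:Nc} is the best possible bound in terms of $d_1,\dots,d_n$ and $\eps$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:learned}]
We condition on $A_1,\dots,A_n$. The variables $X_1^{(1)},\dots,X_n^{(n)}$ are independent of each other and of $\X^{(0)}$. Integrating them out shows that $|\theta|^2=\overline M^2$. By \eqref{eq:KW} and $A_i\ge I$,
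\[
|Z|^2\le\prod_i(1+4d_i)\le5^nD=:b .
\]
The assumption gives $N\ge\sqrt D$. Hence $\tau\ge4b/(\lambda N)$, and $d_i\le N$ for $i\ge2$.

\emph{Level.} Let the $X_i$ be independent. Then $\theta=0$, and the $t_i$ are conditionally independent and centered, with second moments $4\mu_i^{(2)}$. Therefore
\[
\sigma^2=\sum_{|S|\ge2}\prod_{i\in S}4\mu_i^{(2)}\le\prod_{i=1}^n\bigl(1+4\mu_i^{(2)}\bigr).
\]
The covariance $\Gamma_i$ is dominated by the second moment matrix of $\Phi_i(X_i)$. So Theorem \ref{thm:inner} yields $\E\mu_i^{(2)}\le16d_i(1+d_i/N)$. The matrices $A_i$ are independent under the hypothesis, and thus
\[
\E\sigma^2\le65^nD\prod_{i=1}^n(1+d_i/N)\le130^nD(1+d_1/N).
\]
By part 1 of Lemma \ref{lem:test} the level is at most $\lambda$.

\emph{Power.} We show that for every realization of the $A_i$,
\begin{equation}\label{eq:dom}
\Delta_V(\X)^2\le3^n\,\overline M^2 .
\end{equation}
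By \eqref{eq:A} and \eqref{eq:KW}, $A_i=\int\varphi_i\varphi_i^T\,d\nu_i$ for a measure $\nu_i$ of total mass at most $2$. The components of $\Phi_i$ thus form a basis of $V_i$ which is orthonormal in $L^2(\nu_i)$.

Let $f\in V$ with $\|f\|_\infty\le1$. Let $f_S$ be obtained from $f$ by integrating each variable $x_i$, $i\notin S$, with respect to $P_i$. Then $\|f_S\|_\infty\le1$, and $f_S=\langle c_S,\bigotimes_{i\in S}\Phi_i\rangle$ for a tensor $c_S$ with
\[
|c_S|^2=\int f_S^2\ d\bigotimes_{i\in S}\nu_i\le2^{|S|}.
\]
Expand the product $\delta_\X=\bigotimes_i\bigl((\delta_{X_i}-P_i)+P_i\bigr)$, apply it to $f$ and take expectations. The empty set contributes $\E f(\widetilde\X)$, and sets with one element contribute $0$. Hence
\[
|\E f(\X)-\E f(\widetilde\X)|\le\sum_{|S|\ge2}|c_S|\,M_S\le\Bigl(\sum_S2^{|S|}\Bigr)^{1/2}\,\overline M,
\]
which is \eqref{eq:dom}. If $\Delta_V(\X)\ge\eps$, then \eqref{eq:dom} and the assumption on $N$ give
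\[
|\theta|^2\ge3^{-n}\eps^2\ge\frac{64\cdot12^n}{\lambda^2}\Bigl(\frac{D^{1/2}}{N}+\frac{(d_1D)^{1/2}}{N^{3/2}}\Bigr)\ge\frac{16\tau}{\lambda N}.
\]
Part 2 of Lemma \ref{lem:test} completes the proof.
\end{proof}

\subsection{Any number of variables}

The factor $36^n$ disappears if the variables are collected into at most three blocks. This device is used for tables in \cite{DK}.

\begin{theorem}[Constants independent of $n$]\label{thm:many}
For all $n\ge2$ and $\eps\in(0,2]$, independence can be separated from $\Delta_V(\X)\ge\eps$ with error $\lambda$ by $C\lambda^{-2}\Nc(\eps)$ observations.
\end{theorem}

\begin{proof}
Let $j$ be minimal with $d_1\cdots d_j>\sqrt D$. Consider the non-empty blocks among $B_-:=\{i<j\}$, $\{j\}$ and $B_+:=\{i>j\}$. Regard a block $B$ as one variable with the space $V_B:=\bigotimes_{i\in B}V_i$. The spaces of $B_\pm$ have dimension at most $\sqrt D$, and no block has dimension above $\max\{d_1,\sqrt D\}$. So the quantity \eqref{eq:Nc} for the blocks is at most $C\Nc(\eps)$.

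Let $\Delta_0$ be the measure \eqref{eq:Delta} between the blocks, and let $\Delta_\pm$ be this measure within $B_\pm$. Integrating out variables does not increase the supremum of a function. Hence the triangle inequality gives
\[
\Delta_V(\X)\le\Delta_0+\Delta_-+\Delta_+ .
\]
Theorem \ref{thm:learned}, for at most three variables, detects $\Delta_0\ge\eps/3$ with error $\lambda/3$.

We estimate $\Delta_\pm$ by its value at the empirical law of $N$ observations. For a finite-dimensional space $W$ of bounded functions, expansion in an orthonormal basis with respect to $P$ shows that
\[
\E\sup_{f\in W,\ \|f\|_\infty\le1}\Bigl|\int f\,d(\widehat P-P)\Bigr|\le\sqrt{\dim W/N}.
\]
Use this for the joint law of $B=B_\pm$ and for each of its marginals. As all $d_i\ge2$, we have $\sum_{i\in B}\sqrt{d_i}\le2\sqrt{\dim V_B}$. So the expected estimation error is at most $3D^{1/4}N^{-1/2}$. For $N\ge C\lambda^{-2}\sqrt D\,\eps^{-2}$ the error is below $\eps/6$ with probability at least $1-\lambda/3$. It remains to reject if the test between the blocks rejects, or if one of the two estimates is at least $\eps/6$.
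\end{proof}

\subsection{Fixed distances}

Learning the distances is necessary, already for the contingency tables of Remark \ref{rem:learned}.\ref{rem:tables}. Let ${}^N\overline M$ be the sample total multivariance, that is, $\overline M$ evaluated at the empirical law of $N$ observations.

\begin{proposition}[Power with fixed distances]\label{prop:fixed}
Let $E_i=\{1,\dots,d_i\}$, let $V_i$ contain all functions on $E_i$, and let $\psi_i\not\equiv0$ be fixed distances. For $t>0$ there are marginals $P_1,\dots,P_n$ and, for large $N$, laws $P^{(N)}$ with these marginals and $\Delta_V=(tD/N)^{1/2}$ such that
\[
\lim_{N\to\infty}P^{(N)}\bigl(N\cdot{}^N\overline M^2>x\bigr)\le\Prob(Q>x)+6\,(6^nt)^{1/5}\qquad\text{for all }x .
\]
Here $Q$ is the limiting Gaussian quadratic form under independence with these marginals.
\end{proposition}

\begin{remark}
Thus, as $\eps\to0$, the power stays close to the size unless $N$ is at least of order $D\eps^{-2}$. This is $\sqrt D$ times the order that suffices with learned distances. The laws in the proof are contiguous to independence. So the conclusion also covers normalized multivariance and every critical value which converges in probability under independence, such as those based on the moment estimators of \cite{BB}.
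\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Let the diameter $r_i>0$ of $\Phi_i(E_i)$ be attained at $a_i,a_i'\in E_i$. Let $P_i$ be one half of the uniform law plus $\frac14(\delta_{a_i}+\delta_{a_i'})$. In the direction $\Phi_i(a_i)-\Phi_i(a_i')$ the variance of $\Phi_i(X_i)$ is at least $r_i^2/8$. We have $Q=|G|^2$ for a centered Gaussian vector $G$ whose component for $S=\{1,\dots,n\}$ has covariance $\bigotimes_i\Gamma_i$. So the largest coefficient $\alpha$ of $Q$ satisfies $\alpha\ge8^{-n}\prod_ir_i^2$.

Let $J:=\prod_i\{1,\dots,\lfloor d_i/2\rfloor\}$, so that $|J|\ge3^{-n}D$. For signs $\omega_j$ put
\[
h:=\frac1{2^n|J|}\sum_{j\in J}\omega_j\bigotimes_{i=1}^n(\delta_{2j_i}-\delta_{2j_i-1}),\qquad
v:=\sqrt{tD}\int\bigotimes_{i=1}^n\Phi_i\,dh .
\]
The signed measure $h$ has $\ell^1$ norm $1$, and all its proper marginals vanish. Averaging over random signs shows that for some choice of them
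\[
|v|^2\le\frac{tD\prod_ir_i^2}{4^n|J|}\le u\,\alpha,\qquad u:=6^nt .
\]
Take $P^{(N)}:=\bigotimes_iP_i+(tD/N)^{1/2}h$. The tensors defining $\overline M$ are polynomials in the cell probabilities. By the central limit theorem and the delta method, $N\cdot{}^N\overline M^2$ converges in law to $|G+v|^2$, where $v$ is placed in the component $S=\{1,\dots,n\}$.

We may assume $u\le1$. Then $|G+v|^2-Q=2\langle G,v\rangle+|v|^2$ has second moment at most $5u\alpha^2$. Since $Q$ has an independent summand with law $\alpha\chi^2(1)$, it lies in an interval of length $y\alpha$ with probability at most $\sqrt y$. Therefore
\[
\Prob(|G+v|^2>x)\le\Prob(Q>x)+\sqrt y+5u/y^2 ,
\]
and $y=u^{2/5}$ gives the claim.
\end{proof}

\section{Examples and discussion}

\begin{example}[Polynomials and characteristic functions]
Let $X_1,X_2$ lie in the unit ball of $\R^p$, and let $V_1=V_2$ be the polynomials of degree at most $k$, of dimension $d=\binom{p+k}{k}$. Dependence which changes the expectation of some $f\in V$ with $\|f\|_\infty\le1$ by $\eps$ is detected with $O(d\eps^{-2})$ observations, although $V$ has dimension $d^2$. Passing to a table by partitioning the ball into cells of small diameter would take exponentially many cells in $p$. The same bound holds for arbitrary $\R^p$-valued variables if $V_i$ is spanned by $\cos(t\cdot x)$ and $\sin(t\cdot x)$ for $d$ arbitrary frequencies $t$.
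\end{example}

\begin{example}[Hypotheses weaker than independence]
Let $V$ be any $D$-dimensional space of bounded functions on $E_1\times\dots\times E_n$, not necessarily a tensor product. For a group of $n+1$ observations, the random functional
\[
f\mapsto2^{-n}\int f\,d\bigotimes_{i=1}^n\bigl(\delta_{X_i^{(0)}}-\delta_{X_i^{(i)}}\bigr)
\]
lies in the unit ball of the dual of $(V,\|\cdot\|_\infty)$. Up to the factor $2^{-n}$, its mean is the interaction on $V$ whose Hilbert norms are the multivariances of $X_1,\dots,X_n$. For fixed $n$, Corollary \ref{cor:norm} tests whether this interaction vanishes or has dual norm at least $\eps$ with $O(D^{2/3}\eps^{-4/3}+D^{1/2}\eps^{-2})$ observations. The assumption of $(n-1)$-independence, which accompanies the multivariance test in \cite{BB}, is not needed for the level.
\end{example}

\begin{example}[Wasserstein and H\"older dependence]
Let $E_i=[0,1]^{p_i}$, $p_1=\max_ip_i$ and $p=\sum_ip_i$. Define $\Delta^\beta$ as in \eqref{eq:Delta}, with $f$ in the unit ball of the H\"older space of order $\beta>0$. For $\beta=1$ this is equivalent to the Wasserstein distance between the laws of $\X$ and $\widetilde\X$; the corresponding two-sample problem is treated in \cite{DNNR}. If $\beta\ne p/4$, then the smallest size of $\Delta^\beta$ that $N$ observations detect with error $\frac13$, for arbitrary marginals, is of order
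\begin{equation}\label{eq:holder}
N^{-\min\{\frac12,\ \frac{2\beta}{p},\ \frac{3\beta}{p+p_1}\}} .
\end{equation}
In the following verification, constants depend on $\beta$ and $p$.

Let $V^{(k)}$ be the polynomials of degree below $2^k$ in each coordinate. Let $J$ be maximal with $2^J\le\min\{N^{2/p},N^{3/(p+p_1)}\}$. Jackson's theorem and telescoping give
\[
\Delta^\beta\le C\,2^{-J\beta}+C\sum_{k=1}^J2^{-k\beta}\Delta_{V^{(k)}} .
\]
Run the test of Theorem \ref{thm:many} for each $V^{(k)}$ with error $\lambda_k:=\frac1{12}(k^{-2}+(J+1-k)^{-2})$, and reject if one of them does. The level is below $\frac13$. The $k$-th test detects
\[
\Delta_{V^{(k)}}\ge C\lambda_k^{-2}\bigl(2^{kp/4}N^{-1/2}+2^{k(p+p_1)/4}N^{-3/4}\bigr),
\]
and the bracket is at most $2$ for $k=J$. Multiplication by $2^{-k\beta}$ gives two geometric sequences with weights $\lambda_k^{-2}\le144\min\{k,J+1-k\}^4$. Each weighted sum is of the order of its first or last term, unless the ratio is $1$. That can happen only for the second sequence, whose sum is then $O(J^5N^{-3/4})$. So $\Delta^\beta\ge C(N^{-1/2}+2^{-J\beta})$ is detected, which is \eqref{eq:holder}.

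Conversely, consider laws on a regular grid with $k$ points per coordinate. Using disjoint bump functions, $\Delta^\beta$ is at least $k^{-\beta}/C$ times the $\ell^1$ dependence of the table. Apply Remark \ref{rem:learned}.\ref{rem:tables} twice: with $k=2$, and with $k$ a large multiple of $2^J$ and constant $\eps$. This gives the lower bounds $N^{-1/2}/C$ and $2^{-J\beta}/C$.
\end{example}

We close with the limits of the results.
\begin{itemize}
\item Optimality refers to the worst case over all sets $\Y$ or spaces $V_i$ with the given parameters. A particular space can be much easier.
\item For $s$ of order $d^{1/3}$ or more, Theorems \ref{thm:upper} and \ref{thm:lower} leave the gap between $d^{1-\eta}$ and $d$. For large $s$ we do not claim that the dependence on $\eps$ in \eqref{eq:main} is optimal.
\item The thresholds are valid in finite samples, but they come from Chebyshev's inequality and are conservative. Given the first part of the sample the distances are fixed, so a finer calibration along the lines of \cite{BB} is natural. We have not studied it, and we have run no simulations.
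\end{itemize}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}

The construction uses frequent short vectors and rare long ones. Under the hypothesis, the long vectors cancel a small bias of the short ones. We match the moments of this bias, as in lower bounds for tolerant testing \cite{CJKL}, and we match the contribution of the long vectors to first order. The two cases then differ essentially only through coincidences among the long vectors. These are hidden by heavy atoms, as in \cite{BFRSW,DK}.

For $s<3$ the claim follows from Remark \ref{rem:moment}.\ref{rem:sym}. So let $s\ge3$, and put
\[
k:=d-1,\qquad L:=\lceil1/\eta\rceil,\qquad\kappa:=10^{-4}.
\]

\emph{Step 1: two laws with equal moments.} We need laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $L$ moments and
\begin{equation}\label{eq:nu}
0<\gamma:=\frac1\kappa\int|u|\,\nu_0(du)\le\frac1{32}\int|u|\,\nu_1(du).
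\end{equation}
Let $\ell_j$ be the Lagrange polynomials for the nodes $j/L$, $-L\le j\le L$. For small $a>0$ put
\[
w:=\sum_j\tfrac12\bigl(\ell_j(a)+\ell_j(-a)\bigr)\,\delta_{j/L}.
\]
This signed measure has the same moments of orders $0,\dots,2L$ as $\frac12(\delta_a+\delta_{-a})$. Its weights are even polynomials in $a$, so they differ from those of $\delta_0$ by $O(a^2)$. Write $w=w^+-w^-$. The measures $w^+$ and $\frac12(\delta_a+\delta_{-a})+w^-$ have equal mass $1+O(a^2)$; let $\nu_0$ and $\nu_1$ be their normalizations. Then $\int|u|\,d\nu_0=O(a^2)$ and $\int|u|\,d\nu_1\ge a/2$. Also $\nu_0\ne\delta_0$, because the second moments agree. So \eqref{eq:nu} holds for small $a$. We set $\eps:=\gamma$, which depends only on $\eta$.

\emph{Step 2: the set.} Let $\Y\subset\R\times\R^k$ consist of the points
\[
x_i^\pm:=(-1,\pm e_i),\qquad y_i^\pm:=s\,(1,\pm\gamma e_i)\qquad(1\le i\le k),\qquad y_0:=s\,(1,0).
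\]
Its convex hull $K$ contains $(-1,z)$ for $\|z\|_1\le1$. Hence $-y_i^\pm$ and $-y_0$ lie in $sK$. It also contains $(1,0)$ and $(0,\pm e_i/2)$. Hence $0$ is an interior point, and $-x_i^\pm\in3K\subset sK$. The asymmetry is therefore at most $s$.

For $Q\in\Pc_0$, the first coordinate shows that the points $y_i^\pm$ have total mass at most $1/s$. The other coordinates then give
\begin{equation}\label{eq:tolerance}
\sum_{i=1}^k|Q(x_i^+)-Q(x_i^-)|\le\gamma .
\end{equation}

\emph{Step 3: two priors.} Suppose that a test with $N_0\ge1$ observations has error $\frac13$, and that
\[
N:=100N_0\le c'\min\{s\,d^{2/3},\ d^{1-\eta}\}.
\]
We derive a contradiction if $c'>0$ is small in terms of $\eta$. Put $q:=N/k$ and $\rho:=N/(sk)$. Since $d\le2k$, for small $c'$ we have
\begin{equation}\label{eq:small}
\rho\le q\le2c',\qquad k\ge\frac1{2c'},\qquad kq^{L+1}\le2c',\qquad k\rho^3\le4c'^3 .
\end{equation}
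For $u\in[-1,1]$ with positive and negative parts $u^\pm$, let $r(u):=\frac\rho\gamma(u^-,u^+)$. Independently for $1\le i\le k$, draw $u_i$ and $r_i=(r_i^+,r_i^-)$ as follows. With probability $\kappa\rho$, under both priors, $u_i=0$ and $r_i=(1,1)$. Otherwise:
\begin{itemize}
\item under prior 0, $u_i\sim\nu_0$ and $r_i=r(u_i)$;
\item under prior 1, either $u_i\sim\nu_0$ and $r_i=2r(u_i)$, or $u_i\sim\nu_1$ and $r_i=(0,0)$, with probability $\frac12$ each.
\end{itemize}
With $R:=\sum_i(r_i^++r_i^-)$ define a random measure $W$ on $\Y$ by
\[
W(x_i^\pm):=\frac{1\pm u_i}{2k},\qquad W(y_i^\pm):=\frac{r_i^\pm}N,\qquad W(y_0):=\Bigl(\frac1s-\frac RN\Bigr)^+ .
\]
The value of $\E R$ is the same for both priors. For small $c'$,
\begin{equation}\label{eq:R}
\E R\le\frac{3\kappa N}{s},\qquad\V(R)\le k\Bigl(4\kappa\rho+\frac{4\rho^2}{\gamma^2}\Bigr)\le\frac{8\kappa N}s .
\end{equation}
So $R\le N/s$ with probability at least $1-3\kappa$. On this event $P:=W/(1+1/s)$ is a probability measure.

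Under prior 0, this $P$ belongs to $\Pc_0$. Indeed, the first coordinate of $\int y\,W(dy)$ is $-1+s\cdot\frac1s=0$, and the others are $u_i/k+s\gamma(r_i^+-r_i^-)/N=0$.

Under prior 1, \eqref{eq:nu} gives $\E|u_i|\ge8\gamma$. By Chebyshev's inequality and \eqref{eq:small}, $\frac1k\sum_i|u_i|\ge4\gamma$ with probability at least $1-\kappa$. Then $\sum_i|P(x_i^+)-P(x_i^-)|\ge3\gamma$, since $1+1/s\le\frac43$. Comparing with \eqref{eq:tolerance}, we find that $P\in\Pc_\gamma$ with probability at least $1-4\kappa$.

Now observe a Poisson process on $\Y$ with intensity $NW$. It has fewer than $N_0$ points with probability below $0.02$. Otherwise apply the test to $N_0$ of its points, chosen at random. The rejection probabilities under the two priors differ by at least $\frac13-7\kappa-0.04>\frac14$. So it suffices to show that the two laws of the process have total variation distance less than $\frac14$.

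\emph{Step 4: the count at $y_0$.} The Hellinger bound gives $\TV(\Poi(t),\Poi(t'))\le|\sqrt t-\sqrt{t'}|\le|t-t'|/\sqrt{t'}$. Replace the count at $y_0$ by an independent Poisson variable with mean $t':=N/s-\E R\ge N/(2s)$. By \eqref{eq:R} this changes each of the two laws by at most $(\V(R)/t')^{1/2}\le4\sqrt\kappa=0.04$. The new count has the same law under both priors and can be discarded.

\emph{Step 5: the other counts.} Under prior $j\in\{0,1\}$, the quadruples of counts at $(x_i^+,x_i^-,y_i^+,y_i^-)$ are independent over $i$, with a common law $F_j$. Put
\[
B_u:=\Poi\bigl(\tfrac q2(1+u)\bigr)\otimes\Poi\bigl(\tfrac q2(1-u)\bigr),\qquad\Pi_r:=\Poi(r^+)\otimes\Poi(r^-).
\]
Then $F_j$ is the mixture of $B_{u_i}\otimes\Pi_{r_i}$ under prior $j$. For a pair of counts $z=(z_+,z_-)$ with sum $\bar z$,
\begin{equation}\label{eq:B}
B_u(z)=(1+u)^{z_+}(1-u)^{z_-}B_0(z)\le2^{\bar z}B_0(z),
\end{equation}
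and $\bar z$ has law $\Poi(q)$ for every $u$.

Let $F_1'$ be defined like $F_1$, with $\nu_1$ replaced by $\nu_0$. By \eqref{eq:B} and the equality of moments, $F_1$ and $F_1'$ agree on the set $\{\bar z\le L\}$. Hence
\[
\TV\bigl(F_1^{\otimes k},F_1'^{\otimes k}\bigr)\le k\,q^{L+1}\le2c' .
\]
Moreover,
\[
F_1'-F_0=\frac{1-\kappa\rho}2\int B_u\otimes\bigl(\Pi_{2r(u)}-2\Pi_{r(u)}+\Pi_{(0,0)}\bigr)\,\nu_0(du).
\]
At most one entry of $r(u)$ is non-zero, and it is at most $\rho/\gamma\le\frac12$. On $[0,1]$ the second derivative of $t\mapsto e^{-t}t^j/j!$ is bounded in absolute value by $(j+1)^2/j!$. Together with \eqref{eq:B} this gives, for pairs of counts $z$ and $\zeta$,
\[
|F_1'-F_0|(z,\zeta)\le e^2\,\frac{\rho^2}{\gamma^2}\,2^{\bar z}(\bar\zeta+1)^2\,B_0(z)\,\Pi_{(1,1)}(\zeta).
\]
The heavy atoms ensure that $F_0\ge\kappa\rho\,B_0\otimes\Pi_{(1,1)}$. The expectation of $4^{\bar z}(\bar\zeta+1)^4$ under $B_0\otimes\Pi_{(1,1)}$ is bounded by an absolute constant, since $q\le1$. Therefore
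\[
\chi^2(F_1'\,\|\,F_0)=\sum_{z,\zeta}\frac{(F_1'-F_0)^2(z,\zeta)}{F_0(z,\zeta)}\le\frac{C\rho^3}{\kappa\gamma^4}.
\]
By \eqref{eq:small}, the $\chi^2$ divergence of the $k$-fold products is at most $\exp\bigl(4Cc'^3/(\kappa\gamma^4)\bigr)-1$. This tends to $0$ with $c'$.

For small $c'$ the two laws of the Poisson process thus have total variation distance less than $0.08+0.1<\frac14$. This contradicts Step 3, and the theorem holds with $c=c'/100$. \qed

\end{document}
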